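# The Exact Price of Model Misspecification in Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker runs Thompson Sampling over a class of models, one of which is within $\varepsilon$ of the truth. We determine how much she can lose in the long run. For every $K$-armed Gaussian bandit with distinct means and all but finitely many $\varepsilon$, we give an exact formula for the worst long-run regret over all sub-Gaussian model classes, as the prior weight of the accurate model tends to one. The best action is safe when the Kullback–Leibler error $\varepsilon^2/2$ is below Chernoff's exponent for best-arm identification. Above that threshold, actions can be abandoned one after another, down to the first one whose own exponent exceeds the error. For arbitrary priors and every horizon $T$, Bayesian regret is at most $C\sqrt{KT}+(c^\star+o_K(1))K\varepsilon T$. The constant $c^\star=2.1658\ldots$ cannot be lowered.

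## 1. Introduction

A seller who sets prices from a demand model, or a platform that ranks content from a response model, rarely believes that the model is exact. She can reasonably hope that one of her candidate models is close to the truth. With exogenous data this is enough, because the posterior settles on models that fit at least as well as the good one (Berk, 1966). When her own actions generate the data, the argument fails. A rival model can fit slightly better on the actions she takes, be badly wrong on the others, and then change which actions she takes.

Dai, Chen and Qian (2026) study this feedback under Thompson Sampling (TS). With two models they identify self-confirming, uniform-dominance and self-defeating regimes. With more models they give sufficient conditions for ergodicity and express long-run regret through the limit law of the posterior. That law depends on every model in the class and is rarely available. Their analysis leaves a basic welfare question open: *if one model is within $\varepsilon$ of the truth, how much can Thompson Sampling lose in the long run, whatever the other models are?*

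We answer in two steps. The first gives an exact answer for each environment when the prior favors the accurate model. Rank the actions from best to worst. Call action $j$ a *barrier* if $\varepsilon^2/2$ is less than the best-arm identification exponent of the bandit formed by actions $j,\dots,K$, and let $J$ be the first barrier. Theorem 1 shows that the worst case takes one of three forms.

- *Leakage* ($J=1$). The best action is kept, and each inferior action takes an explicit share of the periods. Regret per period is quadratic in $\varepsilon$ for small $\varepsilon$.
- *Partial slide* ($1<J<K$). Actions $1,\dots,J-1$ are abandoned, and leakage then occurs from action $J$.
- *Complete slide* ($J=K$). The decision maker ends at the worst action.

The second step removes the condition on the prior. Theorem 2 bounds Bayesian regret by $C\sqrt{KT}+(c^\star+o_K(1))K\varepsilon T$ for every prior on every sub-Gaussian model class with means in $[0,1]$. The class may be finite or continuous. The bound has no logarithm of $T$ and no measure of the size of the class, and its constant $c^\star$ is optimal.

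For an illustration, suppose that a seller's revenue falls by $\Delta$ at each rung of a long price ladder. If her favored model is off by at most $0.46\Delta$, then with high probability she keeps charging the best price at least 42% of the time, whatever else she entertains. If it is off by $0.47\Delta$, rivals of arbitrarily small prior weight can lead her almost to the bottom of the ladder. This can happen even when the favored model ranks all prices correctly.

The upper bounds do not require the posterior to converge. We show that sampled models fit past data nearly as well as the accurate model, and then find sets of action frequencies that such models cannot lead out of.

**Related literature.** Esponda and Pouzo (2016) and Fudenberg, Lanzani and Strack (2021) describe the limit points of misspecified learning. We take from Esponda, Pouzo and Yamamoto (2021) the idea of tracking action frequencies. Bohren and Hauser (2021) prove qualitative robustness to small misspecification. Frick, Iijima and Ishii (2023) show that robustness can fail when learning is slow, and our limit of confident priors follows their notion of local stability. The slide is related to their iterated elimination and to the spirals of Heidhues, Kőszegi and Strack (2018). These papers do not compute the worst loss for a given error.

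For correctly specified TS, Russo and Van Roy (2014) introduced the exchangeability argument used below, and Bubeck and Liu (2013) obtained the optimal order $\sqrt{KT}$. Liu and Li (2016) and Simchowitz et al. (2021) study wrong priors. The bound of the latter is $2T^2$ times a total variation distance, which equals one when a finite class misses the truth. Liu, Devraj, Van Roy and Xu (2022) treat diffuse Gaussian beliefs in Bernoulli bandits under an optimism condition. Hamidi and Bayati (2020) and Fan and Glynn (2021) exhibit other forms of fragility. Guarantees under approximate models are known for algorithms designed for the purpose (Lattimore, Szepesvári and Weisz, 2020; Foster et al., 2020). We know of no published exact formula for unmodified TS, or bound of order $\varepsilon$ per period that holds for all priors at arbitrarily long horizons.

The exponent in our threshold is due to Chernoff (1959) and Garivier and Kaufmann (2016). Russo (2020) shows that it governs optimal posterior convergence in pure exploration. Its role as a tolerance for misspecification appears to be new.

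Section 2 sets up the model. Section 3 explains the mechanism with two arms, Section 4 gives the general results, and Section 5 concludes. Proofs are in the Appendices.

## 2. Model Setup

There are $K\ge2$ actions. Action $a$ yields independent rewards with density $g(\cdot\mid a)$ and mean $g_a$. The decision maker has a prior $\pi_0$ on a standard Borel space $\Theta$ of models. Model $\theta$ specifies densities $f_\theta(\cdot\mid a)$ with means $r_\theta(a)$, and recommends an action $\phi(\theta)\in\arg\max_a r_\theta(a)$. All densities refer to one dominating measure, and all maps are measurable.

At each date $t=0,1,\dots$, TS draws $\theta_t$ from the posterior $\pi_t$, plays $A_t=\phi(\theta_t)$, observes $R_t$, and applies Bayes' rule. Let $N_t(a)$ count the plays of $a$ before date $t$, and put $\sigma_t=N_t/t$. Regret is
$$\mathrm{Regret}_T=\sum_{t<T}\Big(\max_a g_a-g_{A_t}\Big).$$

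**Assumption 1.** Each true or modeled reward $R$ satisfies $\mathbb E e^{z(R-\mathbb ER)}\le e^{z^2/2}$ for all real $z$.

We maintain this assumption throughout. It covers unit-variance Gaussian rewards and all rewards in $[0,1]$.

**Definition 1 (Accuracy).** Model $\theta$ is *$\varepsilon$-accurate* for $g$ if, for every action $a$ and every $s>0$,
$$\mathbb E_{R\sim g(\cdot\mid a)}\left[\Big(\frac{g(R\mid a)}{f_\theta(R\mid a)}\Big)^{s}\right]\le e^{s(s+1)\varepsilon^2/2}.$$

This is the Rényi condition of Bun and Steinke (2016). For unit-variance Gaussians it says exactly that $|r_\theta(a)-g_a|\le\varepsilon$ for all $a$. In general, letting $s\downarrow0$ bounds the KL divergence by $\varepsilon^2/2$. The variational formula for KL divergence and Assumption 1 then give $z(g_a-r_\theta(a))\le\varepsilon^2/2+z^2/2$ for all $z$. Hence
$$|r_\theta(a)-g_a|\le\varepsilon.\tag{1}$$

We write $C$ for absolute constants, which may change from line to line.

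## 3. The Two-Arm Case

We first explain the answer informally. Let $g_1-g_2=\Delta>0$. A Gaussian model with mean vector $\mu$ loses log-likelihood at the rate $L(\sigma_t,\mu)/2$, where
$$L(\sigma,\mu)=\sum_a\sigma_a(\mu_a-g_a)^2.$$
The accurate model has $L\le\varepsilon^2$. A rival that recommends action 2 must have $\mu_2\ge\mu_1$, which forces $L\ge\sigma_1\sigma_2\Delta^2$. So the rival can compete only while $\sigma_1\sigma_2\Delta^2\le\varepsilon^2$.

If $\Delta>2\varepsilon$, this inequality fails on an interval around $\sigma_2=1/2$. A frequency that starts near zero can rise to the lower end of the interval and no further. If $\Delta<2\varepsilon$, nothing stops it. Theorem 1 confirms that the worst long-run regret is
$$\frac{\Delta-\sqrt{\Delta^2-4\varepsilon^2}}2\quad\text{if }\Delta>2\varepsilon,\qquad\qquad \Delta\quad\text{if }\Delta<2\varepsilon.$$
The first case corresponds to the self-defeating regime of Dai, Chen and Qian, and the second to uniform dominance. With more actions, the second case can repeat.

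**Example 1 (A slide).** Let rewards be Gaussian with $g_a=-a\Delta$ and $\Delta<2\varepsilon$. Choose $\varepsilon=u_1>\dots>u_K>\Delta/2$. Model $k$ is Gaussian, with mean $g_a+u_k$ for $a\ge k$ and mean $g_{k-1}-u_k$ for $a<k$. It recommends action $k$, and model 1 is $\varepsilon$-accurate.

Model $k+1$ fits every action $a\ge k$ strictly better than model $k$. Once only those actions are played, the posterior of model $k$ decays exponentially, so it is drawn finitely often. By induction, TS almost surely ends at the worst action from every full-support prior.

In general the two effects interact. Leakage to inferior actions dilutes the evidence for the current action, which lets the slide cross gaps wider than $2\varepsilon$.

## 4. Multi-Arm Setting

### 4.1 Barriers

Assume $g_1>\dots>g_K$ and set $g_{K+1}=-\infty$. For $0<x<g_j-g_{j+1}$, define
$$\Psi_j(x)=\frac1{x^2}+\sum_{b=j+1}^K\frac1{(g_j-g_b)^2-x^2},\qquad H_j=\inf_x\Psi_j(x).\tag{2}$$
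Put $\Psi_j(x)=\infty$ for larger $x$. Then $H_K=0$. For $j<K$, the function $\Psi_j$ is strictly convex on its interval and diverges at both ends. For $j<K$, also let
$$D_j(\sigma)=\min_{b>j}\frac{\sigma_j\sigma_b}{\sigma_j+\sigma_b}(g_j-g_b)^2,$$
with $0/0=0$. Here $\sigma$ ranges over nonnegative vectors with sum at most one.

**Lemma 1.** *If $D_j(\sigma)\ge u^2$ with $u>0$, then $u^2\Psi_j(u/\sqrt{\sigma_j})\le1$. Moreover, $\max_\sigma D_j(\sigma)=1/H_j$.*

Thus $1/(2H_j)$ is the Chernoff exponent of the Gaussian bandit $(g_j,\dots,g_K)$, the reciprocal of the characteristic time of Garivier and Kaufmann (2016).

**Definition 2 (Barrier).** Action $j$ is a *barrier* if $\varepsilon^2H_j<1$. The first barrier is denoted by $J$. The level $\varepsilon$ is *regular* if $\varepsilon^2H_j\ne1$ for all $j$.

Let $x_\star$ be the smallest solution of $\varepsilon^2\Psi_J(x)=1$. Define a probability vector $w$ by
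$$w_a=0\ \ (a<J),\qquad w_J=\frac{\varepsilon^2}{x_\star^2},\qquad w_b=\frac{\varepsilon^2}{(g_J-g_b)^2-x_\star^2}\ \ (b>J).$$
Its regret per period is
$$\mathcal R(g,\varepsilon)=(g_1-g_J)+\sum_{b>J}\frac{\varepsilon^2\,(g_J-g_b)}{(g_J-g_b)^2-x_\star^2}.\tag{3}$$

### 4.2 Exact Long-Run Regret

Call a model class with its prior *$p$-confident* if the prior gives mass at least $p$ to some $\varepsilon$-accurate model.

**Theorem 1 (Exact price of misspecification).** *Let $g(\cdot\mid a)=\mathcal N(g_a,1)$ with $g_1>\dots>g_K$, and let $\varepsilon,\eta>0$.*

*(i) There is $p<1$, depending only on $(g,\varepsilon,\eta)$, such that for every $p$-confident class, with probability at least $1-\eta$,*
$$\limsup_t\sigma_t(b)\le w_b\ \text{ for all }b>J,\qquad\text{and hence}\qquad\limsup_T\frac{\mathrm{Regret}_T}T\le\mathcal R(g,\varepsilon).$$

*(ii) Suppose $\varepsilon$ is regular. For every $p<1$ there is a finite $p$-confident class such that, with probability at least $1-\eta$, actions $1,\dots,J-1$ are played finitely often and $\limsup_t\|\sigma_t-w\|_1\le\eta$.*

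*Consequently, for regular $\varepsilon$,*
$$\lim_{p\uparrow1}\ \sup_{p\text{-confident classes}}\ \mathbb E\Big[\limsup_T\frac{\mathrm{Regret}_T}T\Big]=\mathcal R(g,\varepsilon).$$

The proof of (i) does not use normality. In (ii), the accurate model adds $\varepsilon$ to every true mean, so a decision maker who held only that model would have zero regret. The whole loss comes from rivals of arbitrarily small prior weight.

For small $\varepsilon$ we have $J=1$ and
$$\mathcal R(g,\varepsilon)=\varepsilon^2\sum_{b>1}\frac1{g_1-g_b}+O(\varepsilon^4).$$
Over $T$ periods, the leading term is the regret of Lai and Robbins (1985), with $\log T$ replaced by the accumulated KL error $\varepsilon^2T/2$.

### 4.3 Application: A Price Ladder

Let expected revenue be $g_a=g_1-(a-1)\Delta$. Then $H_j=c_{K-j}^2/\Delta^2$ for $j<K$, where
$$c_n^2=\min_{0<x<1}\Big\{\frac1{x^2}+\sum_{k=1}^n\frac1{k^2-x^2}\Big\}.$$
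These constants increase from $c_1=2$ to the limit $c^\star$ given by
$$(c^\star)^2=\min_{0<x<1}\Big\{\frac1{x^2}+\sum_{k\ge1}\frac1{k^2-x^2}\Big\}=\min_{0<x<1}\frac{3-\pi x\cot\pi x}{2x^2}.\tag{4}$$
Numerically, $c^\star=2.1658\ldots$, and the minimizer is $\xi\approx0.705$.

If $\varepsilon<\Delta/c^\star\approx0.4617\Delta$, then $J=1$ and $x_\star<\xi\Delta$. It follows that $w_1\ge(c^\star\xi)^{-2}>0.42$ and $\mathcal R\le C\Delta\log K$. If $\varepsilon>\Delta/c^\star$, then $K-J$ is bounded independently of $K$, so $\mathcal R=(K-O(1))\Delta$. To leading order in $K$, no environment is worse than the ladder.

**Corollary 1.** *With the supremum taken over all $g$ for which $\varepsilon$ is regular,*
$$(c^\star K-C\sqrt K)\,\varepsilon\le\sup_g\mathcal R(g,\varepsilon)\le c^\star(K-1)\,\varepsilon.$$

### 4.4 Arbitrary Priors and Finite Horizons

With a diffuse prior, early bad luck can lead TS into a self-confirming trap. We therefore bound regret in expectation, using the usual Bayesian criterion with a perturbed truth. For each $\theta$, let $g^\theta$ be any environment for which $\theta$ is $\varepsilon$-accurate. Nature draws $\theta^*\sim\pi_0$ and generates rewards from $g=g^{\theta^*}$. The decision maker does not know $\varepsilon$ or the perturbation.

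**Theorem 2 (Uniform guarantee).** *Suppose all true and modeled means lie in $[0,1]$. For every model class, prior, perturbation and horizon,*
$$\mathbb E\,\mathrm{Regret}_T\le C\sqrt{KT}+\big(c^\star K+CK^{3/4}\log K\big)\,\varepsilon T.$$
*Conversely, for every $K$ and $0<\varepsilon\le1/(5K)$, there is such a problem with a finite class and*
$$\liminf_T\frac{\mathbb E\,\mathrm{Regret}_T}T\ge(c^\star K-C\sqrt K)\,\varepsilon.$$

The first term has the optimal order even without misspecification (Bubeck and Liu, 2013). For a fixed truth whose accurate model has prior mass $p>0$, the upper bound holds after division by $p$; see Appendix A.1.

### 4.5 Discussion and Extensions

**Gaussian model classes.** When $J>1$, the class in Theorem 1(ii) contains truncated Gaussian models, which are eventually refuted by outliers. Neither the threshold nor the constant $c^\star$ depends on this device. Call a class *Gaussian* if all its densities are normal with unit variance.

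**Proposition 1.** *Consider the environment of Theorem 1.*

*(a) If $\varepsilon^2H_1<1$, the conclusion of Theorem 1(ii) holds with a Gaussian class. If $\varepsilon^2H_1>1$, there is a finite Gaussian class containing an $\varepsilon$-accurate model under which, for every full-support prior, action 1 is almost surely played finitely often.*

*(b) Let $K\ge3$, let $\varepsilon$ be regular for $(g_1,\dots,g_{K-1})$, and let $J'$ be the first barrier of that bandit. For all $p<1$ and $\eta>0$, there is a finite $p$-confident Gaussian class under which actions $1,\dots,J'-1$ are played finitely often with probability at least $1-\eta$.*

Applied to the ladder in the proof of Corollary 1, part (b) gives long-run regret at least $(c^\star K-C\sqrt K)\varepsilon$.

**Other starting conditions and decision rules.** The proof of Theorem 1(i) needs $p$ close to one only to keep the first actions in $\{1,\dots,J\}$. Its conclusion therefore holds for any fixed $p>0$ if learning begins with a long enough prescribed run of such actions. For finite classes, this version also covers a myopic Bayesian who maximizes the posterior mean. Indeed, Lemma 2 holds however past actions were chosen from the data, and Jensen's inequality transfers it from a posterior draw to the posterior mean.

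## 5. Conclusion

One approximately correct model is enough to bound the long-run loss of Thompson Sampling, however the other models behave. The worst loss consists of a slide to the first barrier and leakage below it. Both can be computed from the true means and the error. The loss is quadratic in the error when the error is small, and it can reach about $2.17K\varepsilon$ when payoffs are closely spaced.

Three questions remain. The formula for a given environment concerns the limit $p\uparrow1$, and we have not determined the exact value for fixed $p$. For purely Gaussian classes our construction of the slide gives up one action, so (3) is not shown to be exact there in every case. Finally, we have only an upper bound for the myopic Bayesian.

# Appendices

## A. Posterior Fit and Action Frequencies

### A.1 Change of measure

Let $\mathbb P$ be the law of the experiment in Section 4.4, without any bound on the means. Let $\mathbb P_0$ be the same law with $g^\theta=f_\theta$ for every $\theta$. Write $\mathcal F_t=(A_s,R_s)_{s<t}$ and
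$$\Lambda_t=\sum_{s<t}\log\frac{g(R_s\mid A_s)}{f_{\theta^*}(R_s\mid A_s)}.$$
On $(\theta^*,\theta_0,\dots,\theta_t,\mathcal F_t)$, the density of $\mathbb P$ with respect to $\mathbb P_0$ is $e^{\Lambda_t}$. In particular, the posterior is almost surely well defined. Iterating Definition 1 gives
$$\mathbb E_0e^{(s+1)\Lambda_t}=\mathbb Ee^{s\Lambda_t}\le e^{s(s+1)\varepsilon^2t/2}\qquad(s>0).\tag{5}$$
Under $\mathbb P_0$, the models $\theta^*$ and $\theta_t$ are independent draws from $\pi_t$ given $\mathcal F_t$. Hence, for every $F\ge0$,
$$\mathbb E\big[F(\theta_t,\mathcal F_t)e^{-\Lambda_t}\big]\le\mathbb E_0F(\theta_t,\mathcal F_t)=\mathbb E_0F(\theta^*,\mathcal F_t).\tag{6}$$

Now consider a fixed truth $g$ with an accurate model $\theta^\circ$ of prior mass at least $p$. Set $g^{\theta^\circ}=g$, and $g^\theta=f_\theta$ otherwise. The fixed-truth law is $\mathbb P(\cdot\mid\theta^*=\theta^\circ)$, which is at most $\mathbb P/p$.

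### A.2 The sampled model fits the past

For $\lambda>0$, define
$$m_t(a)=\frac{(N_t(a)-\lambda)_+}t,\qquad\hat\varepsilon_t^{\,2}=\sum_am_t(a)\big(r_{\theta_t}(a)-g_a\big)^2.$$

**Lemma 2.** *For every $t\ge1$,*
$$\mathbb E(\hat\varepsilon_t-\varepsilon)_+\le C\sqrt{\frac Kt\log\Big(2+\frac t{K\lambda}\Big)}.$$

*Proof.* For $\mu\in\mathbb R^K$, let
$$S_a(\mu)=\sum_{s<t}\mathbf 1\{A_s=a\}(R_s-\mu_a),\qquad U(\mu)^2=\sum_a\frac{S_a(\mu)^2}{N_t(a)+\lambda}.$$
We have $S_a(g)-S_a(\mu)=N_t(a)(\mu_a-g_a)$ and $n^2/(n+\lambda)\ge(n-\lambda)_+$. The triangle inequality gives
$$\sqrt t\,\hat\varepsilon_t\le U(g)+U(r_{\theta_t}).$$

We use the method of mixtures (de la Peña, Klass and Lai, 2004; Abbasi-Yadkori, Pál and Szepesvári, 2011). If the rewards have means $\mu$, then $\exp\sum_a\big(z_aS_a(\mu)-z_a^2N_t(a)/2\big)$ has expectation at most one. Integrating over $z\sim\mathcal N(0,I/\lambda)$ shows the same for $e^{U(\mu)^2/2}\prod_a(1+N_t(a)/\lambda)^{-1/2}$. By the AM–GM inequality, with $\Gamma=\frac K2\log(1+\frac t{K\lambda})$,
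$$\mathbb Ee^{U(g)^2/2}\le e^\Gamma,\qquad\mathbb E_0e^{U(r_{\theta^*})^2/2}\le e^\Gamma.$$

The first bound gives $\mathbb EU(g)\le\sqrt{2\Gamma}$. By the second bound and (6), the variable $W=U(r_{\theta_t})^2/2-\Lambda_t$ satisfies $\mathbb Ee^W\le e^\Gamma$, so $\mathbb EW_+\le\Gamma+1$. Let $Z=(\Lambda_t-\varepsilon^2t/2)/(\varepsilon\sqrt t)$. By (5), $\mathbb EZ_+\le\mathbb Ee^Z\le e^{1/2}$. Since $2\Lambda_t\le(\varepsilon\sqrt t+Z_+)^2$,
$$U(r_{\theta_t})\le\varepsilon\sqrt t+Z_++\sqrt{2W_+}.$$
Combining these bounds proves the lemma. ∎

### A.3 Barriers are not crossed

Fix $\delta\in(0,1/8]$ and an integer $\tau\ge K/\delta$. Take $\lambda=\delta\tau/K$ and define
$$Y=\sum_{t\ge\tau}\frac{(\hat\varepsilon_t-\varepsilon)_+}t,\qquad\bar\varepsilon=\varepsilon+\frac Y\delta.$$
Summing Lemma 2 gives
$$\mathbb E(\bar\varepsilon-\varepsilon)\le\frac C\delta\sqrt{\frac{K\log(1/\delta)}\tau}.\tag{7}$$
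Call a date $s\ge\tau$ *exceptional* if $\hat\varepsilon_s>\bar\varepsilon$. At most $\delta t$ exceptional dates precede $t$, because each contributes more than $Y/(\delta t)$ to $Y$. Also, $Y$ is almost surely finite. By Kronecker's lemma, the dates with $\hat\varepsilon_s>u$ therefore have density zero for every $u>\varepsilon$.

Label the actions so that $g_1\ge\dots\ge g_K$. Write $V_t=\max_ar_{\theta_t}(a)$ and $m_t^{\le j}=\sum_{a\le j}m_t(a)$. For $a\le j$ we have $g_a-r_{\theta_t}(a)\ge g_j-V_t$, so
$$\hat\varepsilon_t^{\,2}\ge m_t^{\le j}\,(g_j-V_t)_+^2.\tag{8}$$
If $A_t=b>j$, we may add $m_t(b)(V_t-g_b)^2$ to the right side. Minimizing over $V_t$ then gives
$$\hat\varepsilon_t^{\,2}\ge\frac{m_t^{\le j}\,m_t(b)}{m_t^{\le j}+m_t(b)}(g_j-g_b)^2.$$
Consequently, for $u>0$ and $0<x<g_j-g_{j+1}$,
$$A_t=b>j,\quad\hat\varepsilon_t\le u,\quad m_t^{\le j}\ge\frac{u^2}{x^2}\quad\Longrightarrow\quad N_t(b)\le\lambda+\frac{u^2\,t}{(g_j-g_b)^2-x^2}.\tag{9}$$

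**Lemma 3.** *The following holds on each path. Suppose that $\bar\varepsilon^2\Psi_j(x)\le1-4\delta$ and that at most $\delta\tau$ of the first $\tau$ actions exceed $j$. Then $m_t^{\le j}\ge\bar\varepsilon^2/x^2$ for all $t\ge\tau$.*

*Proof.* Let $t\ge\tau$ and assume the conclusion at all dates in $[\tau,t)$. Put $v_b=\bar\varepsilon^2/((g_j-g_b)^2-x^2)$. By (9), each $b>j$ is played on at most $\lambda+1+v_bt$ nonexceptional dates in $[\tau,t)$. The initial and exceptional dates add at most $2\delta t$ plays of actions above $j$. Since $K(\lambda+1)\le2\delta\tau$,
$$m_t^{\le j}\ge1-2\delta-\frac{K(\lambda+1)}t-\sum_{b>j}v_b\ge1-4\delta-\sum_{b>j}v_b\ge\frac{\bar\varepsilon^2}{x^2}.\qquad∎$$

## B. Proofs of the Main Theorems

### B.1 Proof of Theorem 1(i)

The claim is trivial if $J=K$. Let $J<K$, and let $\hat x$ minimize $\Psi_J$. Choose $\delta\le1/8$ with $(1+\delta)^2\varepsilon^2H_J\le1-4\delta$. By (7) and Markov's inequality, we can choose $\tau$ so that
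$$\mathbb P\big(\bar\varepsilon>(1+\delta)\varepsilon\big)\le\eta/4.$$
These choices do not depend on the model class.

Let $E$ be the event that one of $\theta_0,\dots,\theta_{\tau-1}$ differs from the accurate model $\theta^\circ$. Under $\mathbb P_0$, each $\theta_t$ has law $\pi_0$. By Cauchy–Schwarz and (5),
$$\mathbb P(E)\le e^{\varepsilon^2\tau/2}\sqrt{\tau(1-p)}.$$
Choose $p\in[1/2,1)$ so that this is at most $\eta/4$. Under the fixed-truth law, both bad events are then avoided with probability at least $1-\eta$. We work on that event.

Keeping two terms in (2) gives $H_J\ge4/(g_J-g_{J+1})^2$. Hence $g_J-g_{J+1}>2\varepsilon$, and (1) implies $\phi(\theta^\circ)\le J$. Lemma 3 applies with $j=J$ and $x=\hat x$, and gives
$$q:=\liminf_t\sum_{a\le J}\sigma_t(a)\ge\varepsilon^2/\hat x^2.$$

Put $x=\varepsilon/\sqrt q\le\hat x$. Take $u>\varepsilon$ and $x'$ with $u/\sqrt q<x'<g_J-g_{J+1}$. Eventually $m_t^{\le J}\ge u^2/x'^2$, and the dates with $\hat\varepsilon_t>u$ have density zero. Apply (9), and then let $u\downarrow\varepsilon$ and $x'\downarrow x$. This yields
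$$\limsup_t\sigma_t(b)\le\frac{\varepsilon^2}{(g_J-g_b)^2-x^2}\qquad(b>J).$$
Summing over $b$ and adding $q=\varepsilon^2/x^2$ gives $1\le\varepsilon^2\Psi_J(x)$. Since $\Psi_J$ is strictly decreasing on $(0,\hat x]$, we get $x\le x_\star$. Hence $\limsup_t\sigma_t(b)\le w_b$. The regret bound follows from
$$\mathrm{Regret}_T/T\le g_1-g_J+\sum_{b>J}\sigma_T(b)(g_J-g_b).\qquad∎$$

### B.2 Proof of Theorem 1(ii)

For each $j<J$ we build a family of models that drives out action $j$. The family is then retired, so that it cannot obstruct the next step. A final family produces the leakage.

*Step 1: the mean vectors.* By regularity, we can fix a small $\zeta\in(0,\varepsilon^2/8)$ with $1/H_j+3\zeta<\varepsilon^2$ for all $j<J$. Let $\theta^\circ$ have means $g_a+\varepsilon$. Let $\nu$ have means $g_a+\sqrt{\varepsilon^2-4\zeta}$ for $a\ge J$, and $g_K-\varepsilon$ for $a<J$. These models recommend actions 1 and $J$, respectively. Inside $L$ we identify a model with its mean vector.

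Let $j\le\min(J,K-1)$, and let $\sigma$ be a probability vector supported on $\{j,\dots,K\}$. Let $b$ attain $D_j(\sigma)$. Starting from $g$, replace coordinates $j$ and $b$ by their $\sigma$-weighted average, or by $g_b$ if both weights vanish. Replace the coordinates below $j$ by $g_K-\varepsilon$. The resulting vector has loss $D_j(\sigma)$.

A small perturbation gives a vector $\mu$ with $L(\sigma,\mu)<D_j(\sigma)+\zeta$. We can arrange that $\mu$ has a unique maximizer, that this maximizer exceeds $j$, and that $\mu$ differs from $g$ in every coordinate. The strict inequality persists near $\sigma$. By compactness, a finite set $M_j$ of these vectors serves all such $\sigma$. Put $M_K=\varnothing$. All means can be kept in $[g_K-2\varepsilon,\,g_1+2\varepsilon]$.

Call a nonnegative vector $\sigma$ with sum at most one *$j$-concentrated* if $\sum_{a\ge j}\sigma_a\ge1-2\gamma$. For small enough $\gamma>0$, every $j$-concentrated $\sigma$ with $j\le J$ satisfies
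$$\begin{aligned}&L(\sigma,\theta^\circ)\ge\varepsilon^2-\zeta,\\&\min_{\mu\in M_j}L(\sigma,\mu)\le D_j(\sigma)+\zeta&&\text{if }j<K,\\&|L(\sigma,\nu)-(\varepsilon^2-4\zeta)|\le\zeta&&\text{if }j=J.\end{aligned}\tag{10}$$
The class is the disjoint union of $\{\theta^\circ,\nu\}$ and $M_1,\dots,M_J$. Give $\theta^\circ$ prior mass $p$ and spread the rest evenly. We may first increase $p$ so that part (i) holds with $\eta/2$.

*Step 2: the schedule.* We construct dates $s_0<t_1<s_1<\dots<t_{J-1}<s_{J-1}$ with $t_j\ge s_{j-1}/\gamma$, and put $t_J=\infty$. With probability at least $1-\eta/2$, they will have two properties.

- (S1) For each $j\le J$ and $s_0\le t\le t_j$, we have $L(\sigma_t,\theta_t)\le L(\sigma_t,\mu)+\zeta$ for all $\mu\in M_j\cup\{\nu\}$.
- (S2) For $j<J$, no model in $M_j$ is drawn at any date $t\ge s_j$.

The models $\theta^\circ$, $\nu$ and those in $M_J$ are Gaussian. For $j<J$, a model $\mu\in M_j$ has reward law $\mathcal N(\mu_a,1)$ conditioned on $|R-\mu_a|\le B_j$. This preserves the mean. It also preserves Assumption 1, because the conditioning lowers $\mathbb E\cosh(z(R-\mu_a))$.

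Lemma 4 in Appendix C supplies a date $s_0$ after which, with high probability, the inequality in (S1) holds for every unrefuted model $\mu$. This date does not depend on the $B_j$, provided they are large.

Let $c$ bound all errors $|\mu_a-g_a|$ in the class. The noises $R_t-g_{A_t}$ are independent standard normals. Given $s_{j-1}$, set $t_j=\lceil s_{j-1}/\gamma\rceil$. Choose $B_j$ so that, with high probability, no noise before $t_j$ exceeds $B_j-c$ in absolute value. Then choose $s_j>t_j$ so that, with high probability, some noise before $s_j$ exceeds $B_j+c$. On these events all of $M_j$ is unrefuted at $t_j$ and refuted at $s_j$. There are at most $2J$ events to control, so their total failure probability can be made at most $\eta/2$.

*Step 3: the slide.* Assume (S1) and (S2). We show by induction that $\theta^\circ$ is not drawn at any $t\ge s_0$. Let $j$ be the least index with $t\le t_j$.

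We first check that $\sigma_t$ is $j$-concentrated. This is clear for $j=1$. For $j\ge2$, neither $\theta^\circ$ nor any model in $M_1,\dots,M_{j-2}$ is drawn during $[s_{j-2},t)$. All other models recommend actions at least $j$. So actions below $j$ have been played at most $s_{j-2}\le\gamma t$ times.

If $j<J$, then (S1), (10) and Lemma 1 give
$$L(\sigma_t,\theta_t)\le1/H_j+2\zeta<\varepsilon^2-\zeta.$$
If $j=J$, comparison with $\nu$ gives $L(\sigma_t,\theta_t)\le\varepsilon^2-2\zeta$. In both cases $\theta_t\ne\theta^\circ$, which completes the induction. From $s_{J-1}$ on, only $\nu$ and models in $M_J$ are drawn, so actions below $J$ are never played again.

*Step 4: the leakage.* If $J=K$ we are done. Otherwise, after $s_{J-1}$ action $J$ is played only when $\nu$ is drawn. By (S1) and (10), this requires
$$D_J(\sigma_t)\ge u^2:=\varepsilon^2-7\zeta.$$
Let $x_u$ be the smallest root of $u^2\Psi_J(x)=1$. By Lemma 1, action $J$ is played only when $\sigma_t(J)\le u^2/x_u^2$. Therefore $\limsup_t\sigma_t(J)\le u^2/x_u^2$.

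This bound tends to $w_J$ as $\zeta\to0$, so we may assume it is at most $w_J+\eta/2$. On the event of part (i), we also have $\limsup_t\sigma_t(b)\le w_b$ for $b>J$. Every limit point $\sigma$ thus satisfies
$$\|\sigma-w\|_1=2\sum_a(\sigma_a-w_a)_+\le\eta.$$
The final formula of the theorem follows from (i) and (ii), because regret per period lies in $[0,g_1-g_K]$. ∎

### B.3 Proof of Theorem 2

The upper bound is trivial for $\varepsilon>1$, so let $0<\varepsilon\le1$. Put
$$T_0=\lceil\varepsilon^{-2}\rceil,\qquad\tau=8K^2T_0,\qquad\delta=K^{-1/4}/8,\qquad\rho_T=\mathbb E\,\mathrm{Regret}_T/T.$$
Given $\theta^*$, label the actions so that $g_1\ge\dots\ge g_K$. The regret at date $t$ is at most $(g_1-V_t)+O_t$, where $O_t=(V_t-g_{A_t})_+$. For a sequence $(X_t)$, write $\|X\|_q=(T^{-1}\sum_{t<T}\mathbb E|X_t|^q)^{1/q}$. Lemma 5 in Appendix C shows that
$$\|O\|_1\le\|O\|_{3/2}\le C\sqrt K\,(T^{-1/2}+\varepsilon).\tag{11}$$

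*Step 1: $T\le T_0$.* Let $a^*=\phi(\theta^*)$ and $G_t=r_{\theta^*}(a^*)-r_{\theta^*}(A_t)$. Since $r_{\theta_t}(a^*)\le r_{\theta_t}(A_t)$,
$$G_t\le\big(r_{\theta^*}(a^*)-r_{\theta_t}(a^*)\big)_++\big(r_{\theta_t}(A_t)-r_{\theta^*}(A_t)\big)_+.$$
Under $\mathbb P_0$ the two terms have the same law, by exchangeability. So (11) with $\varepsilon=0$ gives $\|G\|_{3/2}\le C\sqrt{K/T}$ under $\mathbb P_0$. By (5), $\mathbb E_0e^{3\Lambda_t}\le e^6$ for $t\le T_0$. Hölder's inequality and (1) now give
$$\rho_T\le C\sqrt{K/T}+2\varepsilon\le C\sqrt{K/T}.$$

*Step 2: $T_0\le T\le\tau$.* In this step only, apply Lemma 2 at date $t$ with $\lambda=t/(4K^2)$. Then $\sum_am_t(a)\ge1-1/(4K)$ and $\mathbb E\hat\varepsilon_t\le\varepsilon+C\sqrt{K\log K/t}$. Moreover,
$$(g_1-V_t)\sum_am_t(a)\le\sum_am_t(a)\big(g_1-r_{\theta_t}(a)\big)\le\frac{\mathrm{Regret}_t}t+\hat\varepsilon_t.$$
Thus $\mathbb E(g_1-V_t)\le(1+\frac1{2K})(\rho_t+\mathbb E\hat\varepsilon_t)$.

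Let $\bar\rho(T)=\max_{T_0\le t\le T}\rho_t$. For $T<T'\le2T$, sum the last inequality over $T\le t<T'$ and add (11). These dates form at most half of the first $T'$ dates, so
$$\bar\rho(2T)\le\tfrac12\bar\rho(T)+\tfrac12\big(1+\tfrac1{2K}\big)\bar\rho(2T)+a_T,\qquad a_T=C\varepsilon\sqrt K+C\sqrt{K\log K/T}.$$
Hence $\bar\rho(2T)\le(1+1/K)(\bar\rho(T)+2a_T)$. Only $O(\log K)$ doublings separate $T_0$ from $\tau$. Together with Step 1, this gives
$$\bar\rho(\tau)\le C\varepsilon\sqrt K\log K.\tag{12}$$

*Step 3: $T>\tau$.* Return to $\lambda=\delta\tau/K$, and put
$$X=\frac{\mathrm{Regret}_\tau}{\delta\tau},\qquad\ell=\frac{c^\star\bar\varepsilon}{\sqrt{1-4\delta}}.$$
Let $i$ be the last action with $g_1-g_i\le X$. At most $\delta\tau$ of the first $\tau$ actions exceed $i$. As in Riesz's rising sun lemma, let $j$ maximize $g_j+\ell j$ over $j\ge i$. Then
$$g_i-g_j\le\ell K,\qquad g_j-g_b\ge\ell(b-j)\quad(b>j).$$
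By (4), $\Psi_j(\xi\ell)\le(c^\star/\ell)^2=(1-4\delta)/\bar\varepsilon^2$. Lemma 3 gives
$$m_t^{\le j}\ge(1-4\delta)/(c^\star\xi)^2\ge1/10\qquad(t\ge\tau).$$
By (8), for all $t\ge\tau$,
$$g_1-V_t\le X+\ell K+\sqrt{10}\,\hat\varepsilon_t.$$

From (12), $\mathbb EX\le C\varepsilon K^{3/4}\log K$. From (7), $\mathbb E\ell\le c^\star\varepsilon(1+CK^{-1/4}\log K)$. Lemma 2 gives $\mathbb E\hat\varepsilon_t\le C\varepsilon$ for $t\ge\tau$. Summing over $\tau\le t<T$ and adding (11) and (12) proves the upper bound.

*The converse.* Take the ladder in the proof of Corollary 1. Since $\varepsilon\le1/(5K)$, it can be translated into $[2\varepsilon,1-2\varepsilon]$. The class of Appendix B.2 then has all its means in $[0,1]$. Use the perturbation of Appendix A.1, take $p$ close to one and $\eta$ small, and apply Fatou's lemma. ∎

## C. Supporting Lemmas and Auxiliary Results

### C.1 Proof of Lemma 1

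If $D_j(\sigma)\ge u^2$, then $\sigma_j$ and all $\sigma_b$ with $b>j$ are positive, and
$$1/\sigma_j+1/\sigma_b\le(g_j-g_b)^2/u^2.$$
With $x=u/\sqrt{\sigma_j}$, this says that $x<g_j-g_b$ and $\sigma_b\ge u^2/((g_j-g_b)^2-x^2)$. Summing gives $u^2\Psi_j(x)\le1$, so $D_j\le1/H_j$. Equality is attained by taking $u^2=1/H_j$, taking $x$ to minimize $\Psi_j$, and making these inequalities equalities. ∎

### C.2 Selection in a finite class

**Lemma 4.** *Let the truth be Gaussian. Fix finitely many mean vectors and numbers $\zeta,q,\eta>0$. Let each model be Gaussian with unit variance, possibly truncated as in Appendix B.2 to a set of probability $Z\ge e^{-\zeta/8}$. There is a date $s$, depending only on $g$, the mean vectors and $(\zeta,q,\eta)$, such that with probability at least $1-\eta$,*
$$L(\sigma_t,\theta_t)\le L(\sigma_t,\mu)+\zeta$$
*for every $t\ge s$ and every model $\mu$ with $\pi_0(\mu)\ge q$ and $\pi_t(\mu)>0$.*

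*Proof.* The log-likelihood of an unrefuted model $\mu$, relative to the truth, is
$$-\tfrac t2L(\sigma_t,\mu)+\sum_a(\mu_a-g_a)S_a(g)-t\log Z.$$
Generate each action's rewards from its own independent sequence. Then $|S_a(g)|$ is at most the maximum modulus of a standard Gaussian random walk over $t$ steps. This maximum is almost surely $o(t)$, and its law does not depend on the class. So for large $s$, with probability at least $1-\eta/2$, every middle term has modulus at most $\zeta t/16$ for all $t\ge s$.

When these bounds hold at date $t$, any model whose draw would violate the conclusion has posterior at most $q^{-1}e^{-\zeta t/4}$. Sum over models and dates $t\ge s$, and enlarge $s$. ∎

### C.3 Overestimation of the chosen action

**Lemma 5.** *If all means lie in $[0,1]$, then (11) holds for every $T\ge1$ and $\varepsilon\ge0$.*

*Proof.* We may assume $T\ge K$. Let $m=T/K$, $h=m^{-1/2}$ and $n_t=N_t(A_t)$. Dates with $n_t=0$ contribute at most $(K/T)^{2/3}\le h$ to the norm, and we omit them below. Let $\bar R_{a,n}$ be the average of the first $n$ rewards of action $a$. Then
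$$O_t\le|\bar R_{A_t,n_t}-g_{A_t}|+|V_t-\bar R_{A_t,n_t}|.$$

Each pair $(a,n)$ occurs at most once, and $\sum_{n\ge1}2e^{-ny^2/2}\le4/y^2$. So the expected fraction of dates on which the first term exceeds $y$ is at most $\min(1,4h^2/y^2)$. Its $3/2$-norm is therefore at most $Ch$.

For the second term, define
$$F(\theta,\mathcal F_t)=\sqrt m\,\min(1,n/m)^{3/5}\,|\bar R_{a,n}-r_\theta(a)|,\qquad a=\phi(\theta),\quad n=N_t(a),$$
with $F=0$ if $n=0$. Under $\mathbb P_0$ and given $\theta^*$, the action $\phi(\theta^*)$ is fixed. If $F(\theta^*,\mathcal F_t)>y$, then for some $n$ its centered reward sum exceeds $y\sqrt m\max\{n/m,(n/m)^{2/5}\}$ in modulus. Apply the sub-Gaussian maximal inequality on each block $2^{k-1}m<n\le2^km$. For $y\ge1$,
$$\mathbb P_0\big(F(\theta^*,\mathcal F_t)>y\big)\le\sum_{k\in\mathbb Z}2\exp\big(-y^22^{|k|/5}/8\big)\le Ce^{-y^2/8}.$$

Write $F_t=F(\theta_t,\mathcal F_t)$. By Cauchy–Schwarz, (5) and (6),
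$$\mathbb Ee^{F_t^2/32}\le\big(\mathbb Ee^{F_t^2/16-\Lambda_t}\big)^{1/2}\big(\mathbb Ee^{\Lambda_t}\big)^{1/2}\le Ce^{\varepsilon^2T/2}.$$
Hence $\|F\|_{24}\le C(1+\varepsilon\sqrt T)$. The second term equals $hF_t\max(1,m/n_t)^{3/5}$, and
$$\sum_t\max(1,m/n_t)^{24/25}\le T+K\sum_{1\le n\le m}(m/n)^{24/25}\le26T.$$
Hölder's inequality with $\frac23=\frac1{24}+\frac58$ bounds its $3/2$-norm by $Ch(1+\varepsilon\sqrt T)$. ∎

### C.4 Proof of Corollary 1

For the upper bound, let $\ell=c^\star\varepsilon$ and let $j$ maximize $g_j+\ell j$. Then $g_1-g_j\le\ell(j-1)$, and $d_b:=g_j-g_b\ge\ell(b-j)$ for $b>j$. By (4), $\varepsilon^2\Psi_j(\xi\ell)<1$, so $J\le j$.

If $J=j$, then $x_\star<\xi\ell$. If $J<j$, then $x_\star<g_J-g_j$, so $(g_J-g_b)^2-x_\star^2\ge d_b^2$. In either case, for $b>j$,
$$w_bd_b\le\frac{\varepsilon^2d_b}{d_b^2-\xi^2\ell^2}\le\frac{\varepsilon^2}{\ell(1-\xi^2)}\le\ell.$$
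Therefore $\mathcal R\le g_1-g_j+\sum_{b>j}w_bd_b\le\ell(K-1)$.

For the lower bound, let $n=\lceil\sqrt K\rceil$. Since $\sum_{k>n}(k^2-1)^{-1}\le1/n$, we have $c_n^2\ge(c^\star)^2-1/n$. Take a ladder with $\Delta=c\varepsilon$, where $(c^\star)^2-2/n<c^2<(c^\star)^2-1/n$ and $\varepsilon$ is regular. Then $\varepsilon^2H_j>1$ for all $j\le K-n$. Hence
$$\mathcal R\ge c\varepsilon(K-n)\ge(c^\star K-C\sqrt K)\varepsilon.\qquad∎$$

### C.5 Proof of Proposition 1

(a) When $J=1$, Appendix B.2 uses neither truncation nor regularity. When $\varepsilon^2H_1>1$, choose $\zeta$ with $1/H_1+3\zeta<\varepsilon^2$ and use the untruncated class $\{\theta^\circ\}\cup M_1$. At every frequency vector, some member of $M_1$ has loss below $\varepsilon^2-2\zeta$. By Lemma 4 with arbitrary $\eta$, the model $\theta^\circ$ is almost surely drawn finitely often. No other model recommends action 1.

(b) Write $J$ for $J'$. We may assume $J\ge2$. Carry out Step 1 of Appendix B.2 for actions $1,\dots,K-1$, with $L$ and concentration referring to these coordinates only. Let $\kappa\in(0,1]$ bound from below all errors $|\mu_a-g_a|$ in the sets $M_j$. We use action $K$ to retire models.

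Set $B_J=1+\varepsilon+g_1-g_K$. Choose $B_{J-1}<\dots<B_1$ successively, all above $B_J$, so that
$$\beta_j:=4\varepsilon^2/B_j^2\le\min\{\gamma,\ \zeta/(8B_{j+1}^2)\}\qquad(j<J).$$
At action $K$, give $\theta^\circ$ the mean $g_K+\varepsilon$, give the models in $M_j$ the mean $g_K-2B_j$, and give $\nu$ the mean $g_K-2B_J$. For each $j<J$, add a model $\omega_j$ that is exact on the first $K-1$ actions and has mean $g_K+B_j$ at action $K$. All models are Gaussian, and only the $\omega_j$ recommend $K$. At every action, the squared error of $\omega_j$ is smaller by at least $\kappa^2$ than that of each model in $M_j$.

Spread prior mass $(1-p)/2$ evenly over $\nu$ and the sets $M_j$. Give $\omega_j$ a mass $q_j\le(1-p)/(2K)$ chosen below, and give the remainder to $\theta^\circ$. We apply Lemma 4 to the loss over all $K$ actions, with tolerance $\min(\zeta,\kappa^2)/2$. Each event below is arranged to fail with probability at most $\eta/(2K)$.

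Lemma 4 gives a date $s$, independent of the $q_j$, after which comparison with every model other than the $\omega_j$ is valid. Comparison with $\theta^\circ$ shows that $\omega_j$ is then drawn only when $\sigma_t(K)\le\beta_j/2$. Take $s_0\ge2(s+1)/\beta_1$.

Given $s_{j-1}$, put $t_j=\lceil s_{j-1}/\gamma\rceil$. Choose $q_j$ so small that, with high probability, $\omega_j$ is not drawn up to date $t_j$. This is possible uniformly in the later choices: its posterior is at most $q_j/p$ times its likelihood ratio against $\theta^\circ$, whose expectation is bounded in terms of $t_j$ and the means. Then let $s_j>t_j$ be a date after which Lemma 4 permits comparison with $\omega_j$. Since $\omega_j$ dominates $M_j$, property (S2) holds.

Action $K$ is not played up to $t_1$. For $j\ge2$ and $s_0\le t\le t_j$, it has been played only through $\omega_1,\dots,\omega_{j-1}$, so
$$N_t(K)\le s+1+\beta_{j-1}t/2\le\beta_{j-1}t.$$
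It therefore adds at most $4B_j^2\beta_{j-1}\le\zeta/2$ to the loss of each model in $M_j\cup\{\nu\}$. This proves (S1). It also shows that $\sigma_t(K)\le\gamma$ for all $t\ge s_0$, which the margin $2\gamma$ in the definition of concentration absorbs. The induction in Step 3 of Appendix B.2 now applies, and actions below $J$ are not played after $s_{J-1}$. ∎
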